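\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{Grad-div stabilization as a convection stabilization for $Q_1$--$Q_1$
elements on generically distorted structured meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the grad-div term can replace a convection stabilization in
equal-order finite element methods for incompressible flow. For $Q_1$ elements
on structured quasi-uniform meshes of $(0,1)^d$, $d=2,3$, we show that the
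$L^2$ norm of the divergence controls the local oscillation of the whole
velocity gradient if the mesh is distorted in a generic way. The control is in
$L^2$ under a uniform algebraic nondegeneracy condition. It is in $L^r$, $r<2$,
with probability $1-O(h^d)$ if the interior vertices are moved independently at
random by a small fixed fraction of the mesh size $h$. On such meshes, with a
local projection stabilization of the pressure only, viscosity $\nu\le h$ and
grad-div parameter $\gamma\simeq h$, smooth velocities are approximated in
$L^2$ with order $3/2$, uniformly in $\nu$. This holds for the Oseen problem
with a reaction term and for the semidiscrete Navier--Stokes equations in EMAC
form. Two-dimensional examples show that the energy error bound is sharp for
$h^2\le\gamma\le1$, and that the order can drop to one if the grad-div term is
removed or the mesh is rectangular.
\end{abstract}

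\section{Introduction}

An equal-order finite element method for incompressible flow at a high Reynolds
number has two instabilities to overcome. One comes from the violation of the
inf-sup condition, the other from dominating convection. The first is treated
by a pressure stabilization. The usual remedies for the second are streamline
diffusion \cite{FF}, continuous interior penalty (CIP) \cite{BFH,BF} and local
projection of velocity derivatives \cite{BB,MST}. With elements of degree $k$
and viscosity $\nu\le h$, they give a velocity error of order $h^{k+1/2}$, with
constants free of negative powers of $\nu$.

The grad-div term $\gamma(\Div u_h,\Div v_h)$ also leads to viscosity-robust
error bounds, but the known ones are of order $h^k$. This is the case for
inf-sup stable elements \cite{FGJN18} and for pressure-stabilized equal-order
elements \cite{FGJN19,GJN21a}; see the survey \cite{GJN21b}. In \cite{FGJN19}
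the additional half order is obtained for a method that penalizes fluctuations
of the velocity gradient. There is an evident reason to expect no more from
grad-div alone: it does not see solenoidal oscillations. In recent computations
of Burman and Heimann \cite{BH}, CIP keeps the grid-scale vorticity under
control, and Taylor--Hood elements with grad-div stabilization do not.

He and Olshanskii \cite{HO} studied a block preconditioner for an equal-order
method with only two stabilizing terms. These are the grad-div term and a
symmetric pressure stabilization with the weight $(\nu+\gamma)^{-1}$. They
leave out convection stabilization on the assumption that the mesh resolves the
flow. Still, their nonlinear iteration for the driven cavity converges with
$Q_1$--$Q_1$ elements and $\gamma=0.1$ at $Re=5000$ and $h=1/8$, while it fails
with $\gamma=0$. They also point out that the choice of $\gamma$ has received
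little attention for equal-order elements. This suggests the question addressed
here: \emph{can the grad-div term in this method do the work of a convection
stabilization?}

For $Q_1$ elements the answer depends on the mesh, and it is positive for
generic distortions of structured meshes. The mechanism is volumetric locking
\cite{BS}. It has been known since Nagtegaal, Parks and Rice \cite{NPR} that
pointwise incompressibility overdetermines these elements and that its
constraints propagate from cell to cell. On a rectangular grid, shear flows
along the grid lines survive the constraints. We show that a generic distortion
leaves only affine fields, and we turn this into inequalities such as
\begin{equation}\label{eq:cip}
 \sum_{F} h\,\|[\nabla v_h]\|_{L^2(F)}^2\le C\,\|\Div v_h\|^2 ,
\end{equation}
where $[\nabla v_h]$ is the jump across an interior face $F$. For
$\gamma\simeq h$, the grad-div term then dominates the CIP term, although it
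couples only vertices of a common cell. We have not found such an inequality,
or an error bound of order $3/2$ based on grad-div and pressure stabilization
alone, in the literature.

Several tools are borrowed. Proving a generic statement from one configuration
is customary for spline spaces \cite{Bil} and in the volume rigidity of
simplicial complexes \cite{BNP}. Our planar computation uses the classical
vertex conditions for $C^1$ quadratic splines. Random meshes are treated by
path counting, as in percolation theory. Once the divergence inequality is
available, the error analysis follows the local projection pattern of
\cite{BB,MST}, and the nonlinear term is handled as in \cite{OR}.

Our results concern structured quasi-uniform meshes of the unit square or cube,
and the pressure stabilization of Becker and Braack \cite{BeB}. They are as
follows. (i) Inequality \eqref{eq:cip} holds if a polynomial in the local
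vertex positions stays away from zero. An $L^r$ version, $r<2$, holds with high
probability on randomly perturbed meshes, although the polynomial need not stay
away from zero there. (ii) On these meshes, for smooth solutions, $\nu\le h$
and $\gamma\simeq h$, the method has a viscosity-robust energy error of order
$h^{3/2}$. This includes the $L^2$ velocity error for the Oseen problem with
reaction and for the semidiscrete Navier--Stokes equations in EMAC form.
(iii) In two-dimensional examples, $\gamma\simeq h$ is the optimal scaling for
the energy error, and neither the grad-div term nor the distortion can be
dispensed with. In particular, there is a rectangular grid on which the
velocity converges with order one, while a small random displacement of its
vertices raises the order to at least $3/2$.

Section~\ref{sec:fem} sets up the discrete problem. The divergence inequalities
are proved in section~\ref{sec:div} and the error estimates in
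section~\ref{sec:conv}. Section~\ref{sec:ex} contains the examples, and
section~\ref{sec:con} discusses the limits of the results.

\section{Finite element formulation}\label{sec:fem}

Let $\Omega=(0,1)^d$, $d=2,3$. Given a divergence-free field
$a\in W^{1,\infty}(\Omega)^d$, we consider the Oseen problem
\begin{equation}\label{eq:oseen}
 \sigma u-\nu\Delta u+a\cdot\nabla u+\nabla p=f,\quad \Div u=0
 \quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
with $p$ of zero mean. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner
product and norm of $L^2(\Omega)$, $\|\cdot\|_{m,t}$ for the norm of
$W^{m,t}(\Omega)$, and $\|\cdot\|_m=\|\cdot\|_{m,2}$. The exponent conjugate to
$r$ is $r'$.

Let $h=1/N$ with $N\ge6$ even. A mesh is \emph{$L$-regular} if it is the image
of the uniform grid of step $h$ under a homeomorphism $F_h$ of
$\overline\Omega$ with the following properties: $F_h$ is multilinear on each
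grid cell, it maps each side of $\Omega$ onto itself, and $F_h$ and $F_h^{-1}$
have Lipschitz constant $L$. All meshes below are $L$-regular. Vertices not on
$\partial\Omega$ are called \emph{free}. Constants hidden in $\lesssim$,
$\gtrsim$ and $\simeq$ may depend on $L$, on $\|a\|_{1,\infty}$ and on Lebesgue
exponents. They do not depend on $h$ or on the parameters in \eqref{eq:par}
below.

Let $S_h$ be the continuous isoparametric $Q_1$ space, with nodal basis
$\{\phi_z\}$ and nodal interpolant $I_h$. It contains all affine functions. Set
$V_h=(S_h\cap H_0^1(\Omega))^d$ and $Q_h=S_h\cap L_0^2(\Omega)$. Group the
cells into disjoint macroelements of $2^d$ cells, and let $\pi$ be the $L^2$
projection onto functions that are constant on each macroelement. Define
\begin{align*}
 A(w,v)&=\sigma(w,v)+\nu(\nabla w,\nabla v)+(a\cdot\nabla w,v)
        +\gamma(\Div w,\Div v),\\
 s(p,q)&=h^2\big((I-\pi)\nabla p,(I-\pi)\nabla q\big).
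\end{align*}
The discrete solution $\{u_h,p_h\}\in V_h\times Q_h$ satisfies
\begin{equation}\label{eq:fem}
 A(u_h,v)-(p_h,\Div v)=(f,v),\qquad (\Div u_h,q)+\tau^{-1}s(p_h,q)=0
\end{equation}
for all $\{v,q\}\in V_h\times Q_h$. For $\sigma=0$ and $\tau=\nu+\gamma$, this
is the method of \cite{HO} with the form $s$ from \cite{BeB}. We keep $\tau$ as
a separate parameter in order to distinguish the effects of the two
stabilizations. Throughout,
\begin{equation}\label{eq:par}
 0\le\sigma\le1,\qquad 0<\nu\le1,\qquad 0\le\gamma\le1,\qquad 0<\tau\le2,
 \qquad \mu:=\nu+\gamma .
\end{equation}
The energy seminorm is given by
\[
 \en{v,q}^2=\sigma\|v\|^2+\nu\|\nabla v\|^2+\gamma\|\Div v\|^2+\tau^{-1}s(q,q).
\]
Since $\|\Div v\|\le\|\nabla v\|$ on $H^1_0(\Omega)^d$, we have
$\mu^{1/2}\|\Div v\|\le\en{v,q}$.

We recall the interpolant used in local projection methods \cite{MST}. For a
macroelement $M$, let $b_M$ be the basis function of its central vertex, scaled
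to have mean one on $M$. For a field $g$ that is constant on each macroelement,
put $E_hg=\sum_M g|_M\,b_M\in V_h$. Then
\begin{equation}\label{eq:lift}
 \pi E_hg=g,\qquad
 \|E_hg\|_{L^t}+h\|\nabla E_hg\|_{L^t}\lesssim\|g\|_{L^t},\qquad 1\le t\le\infty .
\end{equation}
For $u\in (W^{2,t}(\Omega)\cap H_0^1(\Omega))^d$ with $2\le t\le\infty$, the
field $j_hu=I_hu+E_h\pi(u-I_hu)$ therefore satisfies
\begin{equation}\label{eq:jh}
 \pi(u-j_hu)=0,\qquad
 \|u-j_hu\|_{L^t}+h\|\nabla(u-j_hu)\|_{L^t}\lesssim h^2\|u\|_{2,t}.
\end{equation}

The same construction gives the inf-sup condition required in \cite{HO}:
\begin{equation}\label{eq:infsup}
 \|q\|\lesssim\sup_{0\ne v\in V_h}\frac{(q,\Div v)}{\|\nabla v\|}+s(q,q)^{1/2}
 \qquad\forall q\in Q_h .
\end{equation}
Indeed, choose $w\in H_0^1(\Omega)^d$ with $\Div w=q$ and
$\|\nabla w\|\lesssim\|q\|$. Replace $I_h$ in the definition of $j_h$ by the
Scott--Zhang operator of the uniform grid, transported by $F_h$. The resulting
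$v\in V_h$ satisfies $\pi(w-v)=0$ and
$\|w-v\|+h\|\nabla v\|\lesssim h\|q\|$. Now \eqref{eq:infsup} follows from
$\|q\|^2=(q,\Div v)-(w-v,(I-\pi)\nabla q)$. In particular, \eqref{eq:fem} is
uniquely solvable.

\section{Divergence and gradient oscillation}\label{sec:div}

A \emph{block} is the image under $F_h$ of a cube of $4^d$ grid cells. Blocks
overlap, and they are indexed by their positions in $\{0,\dots,N-4\}^d$. For a
block $B$ and $v\in S_h^d$, let
\[
 \omega_B(v)=\min_{G\in\mathbb R^{d\times d}}\|\nabla v-G\|_{L^\infty(B)},
 \qquad \vartheta_B(v)=\|\Div v\|_{L^\infty(B)} .
\]
For numbers $x_B$ indexed by blocks, put
$\|x\|_{(r)}=(h^d\sum_B|x_B|^r)^{1/r}$. We measure the oscillation of the
gradient by $|v|_r=\|\omega(v)\|_{(r)}$. For $1\le r\le2$, let
$\kappa_r\in(0,\infty]$ be the best constant in
\begin{equation}\label{eq:kappa}
 |v|_r\le\kappa_r\|\Div v\|\qquad\forall v\in V_h .
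\end{equation}
It depends only on the mesh, and $\kappa_1\le\kappa_r\le\kappa_2$. The aim of
this section is to bound it independently of $h$.

Two elementary estimates will be used. Let $F_T:[0,1]^d\to T$ parametrize a
cell, with Jacobian $J\simeq h^d$, and let hats denote pullbacks. Then
\begin{equation}\label{eq:pull}
 J\,\widehat{\Div v}=\tr\big(\hat\nabla\hat v\,\adj\hat\nabla F_T\big)
\end{equation}
is a polynomial of bounded degree. Equivalence of norms on polynomials yields
\begin{equation}\label{eq:inv}
 \|\vartheta(v)\|_{(2)}\lesssim\|\Div v\| .
\end{equation}
Next, let $z$ be a vertex of $T$, and choose $F_T$ so that
$\hat\phi_z=\hat x_1\cdots\hat x_d$. For $v=b\phi_z$ with $b\in\mathbb R^d$,
the coefficients of degree $d-1$ in \eqref{eq:pull} are the components of
$(\adj\hat\nabla F_T(0))b$. This vector has length $\simeq h^{d-1}|b|$. Hence
\begin{equation}\label{eq:corner}
 |b|\lesssim h\,\|\Div(b\phi_z)\|_{L^\infty(T)} .
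\end{equation}

\subsection{Nondegenerate meshes}

By a \emph{patch} we mean $3\times3$ cells if $d=2$, and a single cell if
$d=3$.

\begin{lemma}\label{lem:patch}
There is a nonzero, translation invariant polynomial $D$ in the vertices of a
patch with the following property. If $D\ne0$, then every continuous piecewise
$Q_1$ field that is divergence free on the patch is affine on it.
\end{lemma}

\begin{proof}
\emph{The case $d=2$.} On a cell, write $v=\ell+b\phi_z$ with $\ell$ affine.
Since $\nabla\phi_z$ vanishes at the vertex opposite to $z$, we have
$\Div\ell=0$. Then $b=0$ by \eqref{eq:corner}. Thus $v$ is affine on each cell.
The jump of $\nabla v$ across an edge with edge vector $t$ annihilates $t$ and
has zero trace. It is therefore a multiple of the map
\[
 H_t:x\mapsto\det(t,x)\,t .
\]

Let $z_1,\dots,z_4$ be the vertices of the central cell $T$ in cyclic order,
with indices modulo 4, and let $t_i=z_{i+1}-z_i$. Let $T_i$ be the neighbor of
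$T$ across the edge $t_i$, and write
$\nabla v|_{T_i}-\nabla v|_T=c_iH_{t_i}$. Denote by $m_i,n_i$ the two edges at
$z_i$ that do not belong to $T$, oriented toward increasing grid index. Going
around $z_i$ gives
\begin{equation}\label{eq:vertex}
 c_iH_{t_i}-c_{i-1}H_{t_{i-1}}=c_i'H_{m_i}+c_i''H_{n_i},
\end{equation}
where the terms on the right are the jumps across $m_i$ and $n_i$. The
functional $H\mapsto\det(Hm_i,n_i)$ takes the value
$g_i(t)=\det(t,m_i)\det(t,n_i)$ at $H_t$. It annihilates the right-hand side of
\eqref{eq:vertex}, and so $c_ig_i(t_i)=c_{i-1}g_i(t_{i-1})$ for
$i=1,\dots,4$. The determinant of this cyclic system is
\begin{equation}\label{eq:D}
 D=\prod_{i=1}^4g_i(t_i)-\prod_{i=1}^4g_i(t_{i-1}).
\end{equation}
If $D\ne0$, all $c_i$ vanish. The edges $m_i$ and $n_i$ are not parallel, so
$c_i'=c_i''=0$ as well, and $v$ is affine.

To see that $D\not\equiv0$, place the vertices at $(i,j)+\xi_{ij}$, where
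$\xi_{ij}$ has period two in both indices and
\begin{equation}\label{eq:pattern}
 \xi_{00}=(0,0),\quad \xi_{10}=(0,\epsilon),\quad
 \xi_{01}=(\epsilon,0),\quad \xi_{11}=(2\epsilon,\epsilon).
\end{equation}
Take $z_1=0$ and number the vertices counterclockwise. Then
\begin{gather*}
 t_1=(1,\epsilon),\quad t_2=(2\epsilon,1),\quad
 t_3=-(1+\epsilon,\epsilon),\quad t_4=-(\epsilon,1),\\
 m_1=m_2=(1,-\epsilon),\quad m_3=m_4=(1-\epsilon,-\epsilon),\quad
 n_1=n_4=(-\epsilon,1),\quad n_2=n_3=(-2\epsilon,1).
\end{gather*}
The two products in \eqref{eq:D} equal
$32\epsilon^4(1+\epsilon^2)(1+2\epsilon^2)
(1\pm\epsilon+2\epsilon^2)(1\mp\epsilon+\epsilon^2)$. Hence
$D=-64\epsilon^7(1+\epsilon^2)(1+2\epsilon^2)$.

\emph{The case $d=3$.} Formula \eqref{eq:pull} defines a linear map from the 24
nodal values of $v$ to polynomials. The entries of its matrix are translation
invariant polynomials in the vertices. Its kernel contains the 11-dimensional
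space of divergence-free affine fields. Let $D$ be the sum of the squares of
its $13\times13$ minors. Then $D\ne0$ exactly when the kernel contains nothing
else. It remains to find one such cell.

Write $x$ for the reference variable. Take $F_T(x)=x+\epsilon x_1x_2x_3\,c$
with $c=(1,1,1)$ and a small $\epsilon>0$. With $g=(x_2x_3,x_1x_3,x_1x_2)$, we
have
\[
 \adj\nabla F_T=(1+\epsilon\,c\cdot g)I-\epsilon\,cg^T .
\]
Let $\Div v=0$. Subtract the first-order Taylor polynomial of $v$ at the
origin, which is a divergence-free affine field. Then
$\hat v=w+x_1x_2x_3\,b$, where $b\in\mathbb R^3$ and the components of $w$ are
linear combinations of $x_1x_2$, $x_1x_3$, $x_2x_3$. By \eqref{eq:pull},
\[
 0=\Div w+b\cdot g
   +\epsilon\big((c\cdot g)\Div w-g\cdot(c\cdot\nabla)w\big).
\]
The three summands are homogeneous of degrees 1, 2 and 3. Thus $\Div w=0$,
$b=0$ and $g\cdot(c\cdot\nabla)w=0$. Setting $x_i=0$ in the last identity shows
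that the linear function $c\cdot\nabla w_i$ is a multiple of $x_i$. This means
that
\[
 w_i=\alpha_i(x_jx_k-x_ix_j-x_ix_k),\qquad\{i,j,k\}=\{1,2,3\}.
\]
Now $\Div w=0$ gives $\alpha_i+\alpha_j=0$ for all $i\ne j$, and so $w=0$.
\end{proof}

The boundary vertices are confined to the sides of $\Omega$, so we need a
condition that involves only free vertices. For a block $B$, let $B^\circ$ be
the union of its cells that do not touch $\partial\Omega$. It has three or four
cells in each direction, and its vertices are the free vertices of $B$. Scale
$B^\circ$ by $1/h$ and define $\mathcal D_B$ as the product of the following
factors:
\begin{itemize}
\item the polynomial $D$ of every patch in $B^\circ$;
\item the determinant of every set of $d$ edges of $B^\circ$ with a common
vertex;
\item for $d=3$, the signed volume of the tetrahedron spanned by the vertices
of each cell face in $B^\circ$.
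\end{itemize}
Thus $\mathcal D_B$ is one of finitely many nonzero, translation invariant
polynomials, evaluated at the scaled free vertices of $B$.

\begin{lemma}\label{lem:block}
For every $\delta>0$ there is $R=R(\delta,L)\ge1$ such that
$|\mathcal D_B|\ge\delta$ implies $\omega_B(v)\le R\,\vartheta_B(v)$ for all
$v\in V_h$.
\end{lemma}

\begin{proof}
Let $W_B$ be the space of continuous piecewise $Q_1$ fields on $B$ that are
affine on $B\cap\Gamma$ for each side $\Gamma$ of $\Omega$. It contains
$V_h|_B$ and the affine fields. We first show that, if $\mathcal D_B\ne0$,
every divergence-free $w\in W_B$ is affine.

By Lemma~\ref{lem:patch}, $w$ is affine on each patch of $B^\circ$. For $d=2$
these patches overlap. For $d=3$, neighboring cells share four vertices that
are not coplanar. In both cases $w$ is affine on $B^\circ$. After subtracting
this affine field, we may assume that $w=0$ on $B^\circ$.

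Let $\Gamma$ be a side met by $B$, and consider the layer of vertices of
$B^\circ$ next to $\Gamma$. Let $y$ be a vertex of this layer that has all
$2(d-1)$ of its neighbors within the layer, and let $y'$ be its neighbor on
$\Gamma$. For each of the $2^{d-1}$ cells $T$ containing the edge $yy'$, we
have $\nabla w|_T(y)=w(y')n^T$. Here $n\ne0$ is orthogonal to the other $d-1$
edges of $T$ at $y$. Since the trace vanishes, $w(y')$ lies in the span of
these edges. The $2^{d-1}$ spans intersect trivially, because any $d$ edges of
$B^\circ$ at $y$ are independent. So $w(y')=0$. The layer has at least four
vertices in each direction, and hence the points $y'$ include all vertices of
a cell face on $\Gamma$. Being affine on $B\cap\Gamma$, the field $w$ vanishes
there. Thus $w=0$ at all vertices of $B$.

Now suppose that no $R$ exists. After scaling, translating and subtracting
affine fields, we obtain blocks $B_n$ with $h=1$, a vertex at the origin and
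$|\mathcal D_{B_n}|\ge\delta$, together with fields $w_n\in W_{B_n}$ and
constants $c_n$, such that
\[
 w_n(0)=0,\qquad\|\nabla w_n\|_{L^\infty(B_n)}=\omega_{B_n}(w_n)=1,\qquad
 \|\Div w_n-c_n\|_{L^\infty(B_n)}\to0 .
\]
Along a subsequence, the blocks meet the same sides, and the vertices, the
nodal values and the $c_n$ converge. The limit block $B$ is an $L$-bi-Lipschitz
image of the reference block, its boundary parts are flat, and
$|\mathcal D_B|\ge\delta$. So the first part of the proof applies to it. The
pullbacks of $\nabla w_n$ converge uniformly on each cell. Therefore the limit
$w\in W_B$ has $\omega_B(w)=1$ and constant divergence $c$. But then $w-cx/d$
is divergence free, hence affine, which contradicts $\omega_B(w)=1$.
\end{proof}

\begin{theorem}\label{thm:det}
Suppose that $|\mathcal D_B|\ge\delta>0$ for all blocks of an $L$-regular mesh.
Then $\kappa_2\le C$, and \eqref{eq:cip} holds on $V_h$, with $C=C(\delta,L)$.
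\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:block} and \eqref{eq:inv}. If a
block $B$ contains both cells adjacent to $F$, then
$|[\nabla v]|\le2\omega_B(v)$ on $F$. So the left-hand side of \eqref{eq:cip}
is $\lesssim|v|_2^2$.
\end{proof}

Families of planar meshes that satisfy the assumption with $\delta$ independent
of $h$ are given in section~\ref{sec:ex}.

\subsection{Randomly perturbed meshes}

In a large random mesh some blocks may be almost degenerate, so
Theorem~\ref{thm:det} does not give a uniform bound. The next lemma lets us
control such a block by its neighbors. It needs no nondegeneracy.

\begin{lemma}\label{lem:prop}
Let $B$ be a block, and for $k=1,\dots,d$ let $B^k$ be a block obtained by
shifting $B$ by one cell, forward or backward, in the $k$th grid direction.
There is $C_0=C_0(L)\ge1$ such that
\[
 \omega_B(v)\le C_0\big(\vartheta_B(v)+\max_k\omega_{B^k}(v)\big)
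 \qquad\forall v\in S_h^d .
\]
\end{lemma}

\begin{proof}
Let $\omega=\max_k\omega_{B^k}(v)$ and $U=\bigcup_kB^k$. The blocks
$B,B^1,\dots,B^d$ share a cell. Hence there is a matrix $G$ with
$|\nabla v-G|\le3\omega$ on $U$ and $|\tr G|\lesssim\vartheta_B(v)+\omega$. The
set $U$ contains all cells of $B$ except one corner cell $T$, and all vertices
of $T$ except one, say $z$.

Let $w=v-Gx-b$, with $b$ chosen so that $w$ vanishes at the vertex of $T$
opposite to $z$. Every vertex of $T$ other than $z$ shares a cell of $U$ with
that vertex, so $|w|\lesssim h\omega$ there. Consequently, on $T$,
\[
 |\nabla(w-w(z)\phi_z)|\lesssim\omega,\qquad
 |\Div(w(z)\phi_z)|\lesssim\vartheta_B(v)+\omega .
\]
By \eqref{eq:corner}, $|w(z)|\lesssim h(\vartheta_B(v)+\omega)$. Thus
$|\nabla w|\lesssim\vartheta_B(v)+\omega$ on all of $B$.
\end{proof}

\begin{theorem}\label{thm:rand}
Let the free vertices be independent random points with densities bounded by
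$\beta h^{-d}$, and let the mesh be $L$-regular almost surely. For every
$1\le r<2$ there is $C=C(r,L,\beta)$ such that
\[
 \mathbb P(\kappa_r\le C)\ge1-Ch^d .
\]
\end{theorem}

For example, take any $L_0$-regular mesh and move each free vertex
independently and uniformly within a ball of radius $\epsilon h$. The
assumptions hold with $L=2L_0$ and $\beta\simeq\epsilon^{-d}$ for every fixed
$\epsilon>0$ that is small enough in terms of $L_0$. Since
$\sum_NN^{-d}<\infty$, almost surely $\kappa_r\le C$ for all but finitely many
meshes of such a sequence.

\begin{proof}
Put $C_1=2C_0$, and fix $\lambda\in(0,\frac12]$ with
$C_1\lambda^{1/r-1/2}\le\frac12$. Call a block \emph{bad} if
$|\mathcal D_B|<\delta$. Given one scaled free vertex of a block, the others
lie in a ball of radius $4\sqrt dL$ around it and have a bounded joint density.
The zero set of a nonzero polynomial has measure zero. Hence each block is bad
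with probability at most some $\varrho=\varrho(\delta,L,\beta)\le1$ that tends
to zero with $\delta$. Fix $\delta$ so that
$d\varrho^{1/(4d+1)}\le\lambda^3$, and take $R$ from Lemma~\ref{lem:block}.

\emph{Step 1: long paths of bad blocks are rare.} Let $n=(N-4)/2$. For each
block $B$ and each grid direction, choose an orientation in which $B$ can be
shifted by $n$ cells. A \emph{path} of length $m\le n$ from $B$ is a sequence
of $m$ blocks that starts with $B$, in which each block is the shift of the
previous one by one cell in one of these $d$ oriented directions. Let
$\chi_m(B)=1$ if some path of length $m$ from $B$ consists of bad blocks, and
$\chi_m(B)=0$ otherwise. Set $\chi_0=1$.

Two blocks more than $4d$ steps apart on a path have no common vertex. So a
path of length $m$ contains at least $m/(4d+1)$ blocks with pairwise disjoint
vertex sets, and
\[
 \mathbb E\chi_m(B)\le d^m\varrho^{m/(4d+1)}\le\lambda^{3m}.
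\]
Let $f_m=h^d\sum_B\chi_m(B)$. For $m\ge1$ we get
$\mathbb Ef_m\le\lambda^{3m}\le\lambda^m/2$. Each $\chi_m(B)$ is independent of
all but $O(m^d)$ of the variables $\chi_m(B')$. Thus
$\operatorname{Var}f_m\lesssim h^dm^d\lambda^{3m}$, and Chebyshev's inequality
gives $\mathbb P(f_m>\lambda^m)\lesssim h^dm^d\lambda^m$. Summing over $m$, we
see that with probability at least $1-Ch^d$,
\begin{equation}\label{eq:event}
 f_m\le\lambda^m\qquad\text{for }0\le m\le n .
\end{equation}
We may assume that $\lambda^n<h^d$, since the finitely many other values of $N$
are covered by enlarging $C$. Then \eqref{eq:event} forces $\chi_n\equiv0$.

\emph{Step 2: the estimate on the event \eqref{eq:event}.} Let $v\in V_h$.
Denote by $\vartheta_B^{(m)}$ the maximum of $\vartheta_{B'}(v)$ over the
blocks $B'$ whose index differs from that of $B$ by at most $m$ in each
direction. For fixed orientations, we claim that
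\begin{equation}\label{eq:induct}
 \omega_B(v)\le RC_1^m\vartheta^{(m)}_B
\end{equation}
if no path of length $m+1$ from $B$ consists of bad blocks. If $B$ is not bad,
this is Lemma~\ref{lem:block}. Otherwise $m\ge1$, and no path of length $m$
from any of the $d$ successors of $B$ consists of bad blocks. Induction and
Lemma~\ref{lem:prop} give
$\omega_B(v)\le C_0(1+RC_1^{m-1})\vartheta_B^{(m)}$, which proves
\eqref{eq:induct}.

For each $B$, apply \eqref{eq:induct} with the largest $m<n$ for which
$\chi_m(B)=1$. This yields
$\omega_B(v)\le R\sum_{m<n}C_1^m\chi_m(B)\vartheta_B^{(m)}$. By the
inequalities of Minkowski and H\"older,
\[
 |v|_r\le R\sum_{m<n}C_1^mf_m^{1/r-1/2}\|\vartheta^{(m)}\|_{(2)}
 \le R\sum_{m\ge0}2^{-m}(2m+1)^{d/2}\,\|\vartheta(v)\|_{(2)} .
\]
The series converges, and \eqref{eq:inv} completes the proof.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

The seminorm $|\cdot|_r$ controls the quantity that local projection methods
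penalize.

\begin{lemma}\label{lem:fluct}
For $v\in V_h$, $\varphi\in W^{1,\infty}(\Omega)$ and $1\le r\le2$,
\[
 h\|\nabla v\|_{L^r}\lesssim|v|_r,\qquad
 \|(I-\pi)(\varphi\nabla v)\|_{L^r}\lesssim\|\varphi\|_{1,\infty}|v|_r .
\]
\end{lemma}

\begin{proof}
Let $G_B$ be a minimizer in the definition of $\omega_B(v)$. Neighboring blocks
overlap, so $|G_B-G_{B'}|\le\omega_B(v)+\omega_{B'}(v)$. The discrete
Poincar\'e inequality on the index set gives a matrix $\bar G$ with
$\|G-\bar G\|_{(r)}\lesssim h^{-1}|v|_r$. Hence
$\|\nabla v-\bar G\|_{L^r}\lesssim h^{-1}|v|_r$. Since $\nabla v$ has zero
mean, $|\bar G|$ obeys the same bound. This proves the first estimate.

Let a macroelement $M$ with central vertex $z$ lie in a block $B$. On $M$,
\[
 |\varphi\nabla v-\varphi(z)G_B|
 \lesssim\|\varphi\|_{1,\infty}\big(h|\nabla v|+\omega_B(v)\big).
\]
The operator $I-\pi$ annihilates constants and has norm at most 2 in $L^r(M)$.
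Summing over $M$ and using the first estimate gives the second.
\end{proof}

\subsection{Oseen problem}

Denote the energy error by $\mathcal E=\en{u-u_h,p-p_h}$.

\begin{theorem}\label{thm:oseen}
Let $1\le r\le2$, and let the solution of \eqref{eq:oseen} satisfy
$u\in W^{2,r'}(\Omega)^d$ and $p\in H^2(\Omega)$. Then, on any $L$-regular
mesh,
\begin{multline}\label{eq:energy}
 \mathcal E\lesssim\Big(h^2+(\mu+\tau)^{1/2}h
   +\min\{\kappa_r\mu^{-1/2}h^2,\ \sigma^{-1/2}h\}\Big)\|u\|_{2,r'}\\
   +(\mu^{-1/2}+\tau^{-1/2})h^2\|p\|_2
\end{multline}
and
\begin{equation}\label{eq:pressure}
 \|p-p_h\|\lesssim\|u-u_h\|+(\mu+\tau)^{1/2}\mathcal E+h^2\|p\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\tilde p$ be $I_hp$ minus its mean. Interpolation estimates and the
Poincar\'e inequality on macroelements give
\begin{equation}\label{eq:pint}
 \|p-\tilde p\|+h\|\nabla(p-\tilde p)\|+s(\tilde p,\tilde p)^{1/2}
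 \lesssim h^2\|p\|_2 .
\end{equation}
Put $\eta=u-j_hu$, $e=u_h-j_hu$, $q=p_h-\tilde p$ and $E=\en{e,q}$. The
momentum equation is consistent:
\begin{equation}\label{eq:orth}
 A(u-u_h,v)=(p-p_h,\Div v)\qquad\forall v\in V_h .
\end{equation}
Take $v=e$, and test the second equation of \eqref{eq:fem} with $q$. Since the
convection term is skew-symmetric, we obtain
\begin{equation}\label{eq:identity}
 E^2=A(\eta,e)-(\eta,\nabla q)-(p-\tilde p,\Div e)-\tau^{-1}s(\tilde p,q).
\end{equation}
By \eqref{eq:jh} and \eqref{eq:pint},
\begin{align*}
 |A(\eta,e)-(a\cdot\nabla\eta,e)|&\lesssim(h^2+\mu^{1/2}h)\|u\|_2E,\\
 |(\eta,\nabla q)|=|(\eta,(I-\pi)\nabla q)|&\lesssim\tau^{1/2}h\|u\|_2E,\\
 |(p-\tilde p,\Div e)|+\tau^{-1}|s(\tilde p,q)|
  &\lesssim(\mu^{-1/2}+\tau^{-1/2})h^2\|p\|_2E .
\end{align*}
The convection term has the usual bound
$|(a\cdot\nabla\eta,e)|\lesssim\sigma^{-1/2}h\|u\|_2E$. Alternatively,
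integrate by parts and use $\pi\eta=0$, Lemma~\ref{lem:fluct} and
\eqref{eq:kappa}:
\begin{equation}\label{eq:convect}
 |(a\cdot\nabla\eta,e)|=|(\eta,(I-\pi)(a\cdot\nabla e))|
 \lesssim\kappa_r\|\eta\|_{L^{r'}}\|\Div e\|
 \lesssim\kappa_r\mu^{-1/2}h^2\|u\|_{2,r'}E .
\end{equation}
Thus $E$ is bounded by the right-hand side of \eqref{eq:energy}. So is
$\en{\eta,p-\tilde p}$, and \eqref{eq:energy} follows.

Integrating the convection term in \eqref{eq:orth} by parts gives
\[
 |(p-p_h,\Div v)|\lesssim(\|u-u_h\|+\mu^{1/2}\mathcal E)\|\nabla v\| .
\]
Also $s(q,q)^{1/2}\lesssim\tau^{1/2}\mathcal E+h^2\|p\|_2$. Now
\eqref{eq:infsup} and \eqref{eq:pint} imply \eqref{eq:pressure}.
\end{proof}

For $\gamma\simeq h$ we recover the estimate known for CIP and streamline
diffusion methods, with the streamline term measured in $L^r$.

\begin{corollary}\label{cor:32}
In the setting of Theorem~\ref{thm:oseen}, let $\kappa_r\le K$, $\nu\le h$,
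$\gamma\simeq h$ and $\tau=\nu+\gamma$. Then, with a constant that also depends
on $K$,
\[
 \mathcal E+\sigma^{1/2}\|p-p_h\|
 +h^{1/2}\|a\cdot\nabla(u-u_h)+\nabla(p-p_h)\|_{L^r}
 \lesssim h^{3/2}\big(\|u\|_{2,r'}+\|p\|_2\big).
\]
This applies with $r=2$ to the meshes of Theorem~\ref{thm:det}. It applies with
any fixed $r\in[1,2)$, and probability at least $1-Ch^d$, to those of
Theorem~\ref{thm:rand}.
\end{corollary}

\begin{proof}
Normalize $\|u\|_{2,r'}+\|p\|_2=1$. Theorem~\ref{thm:oseen} and its proof give
$\mathcal E+E+\sigma^{1/2}\|p-p_h\|\lesssim h^{3/2}$. Let
$\rho=a\cdot\nabla(u-u_h)+\nabla(p-p_h)$. By Lemma~\ref{lem:fluct} and the
interpolation estimates,
\[
 \|(I-\pi)\rho\|_{L^r}\lesssim h+\kappa_r\|\Div e\|+h^{-1}s(q,q)^{1/2}
 \lesssim h+h^{-1/2}E\lesssim h .
\]
Choose $g$ constant on each macroelement, with $\|g\|_{L^{r'}}=1$ and
$(\pi\rho,g)=\|\pi\rho\|_{L^r}$. For $v=E_hg$, we get from \eqref{eq:orth} and
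\eqref{eq:lift} that
$|(\rho,v)|\lesssim(1+\mu^{1/2}h^{-1})\mathcal E\lesssim h$. Therefore
\[
 \|\pi\rho\|_{L^r}=(\pi\rho,v)=(\rho,v)-((I-\pi)\rho,v)\lesssim h .\qedhere
\]
\end{proof}

For $\sigma=0$, the case treated in \cite{HO}, the corollary bounds the
divergence and the streamline term uniformly in $\nu$. The uniform $L^2$ bounds
for the velocity and the pressure require $\sigma>0$.

\subsection{Navier--Stokes equations}

Consider $\partial_tu-\nu\Delta u+u\cdot\nabla u+\nabla p=f$, $\Div u=0$, on
$(0,t_*)\times\Omega$, with $u=0$ on $\partial\Omega$. We use the energy,
momentum and angular momentum conserving (EMAC) form \cite{CHOR}, written as
\[
 u\cdot\nabla u+\nabla p=\Div\Phi(u)+\nabla P,\qquad
 \Phi(u)=uu^T+\tfrac12|u|^2I,
\]
where $P$ is $p-\frac12|u|^2$ normalized to zero mean. The semidiscrete
solution satisfies $u_h(0)=j_hu(0)$ and
\begin{equation}\label{eq:ns}
\begin{aligned}
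 (\partial_tu_h,v)+\nu(\nabla u_h,\nabla v)+\gamma(\Div u_h,\Div v)
   -(\Phi(u_h),\nabla v)-(P_h,\Div v)&=(f,v),\\
 (\Div u_h,q)+(\nu+\gamma)^{-1}s(P_h,q)&=0
\end{aligned}
\end{equation}
for all $\{v,q\}\in V_h\times Q_h$. Since
$\Phi(v):\nabla v=\Div(\frac12|v|^2v)$, we have
\begin{equation}\label{eq:emac}
 (\Phi(v),\nabla v)=0\qquad\forall v\in V_h .
\end{equation}
Eliminating $P_h$ with the help of \eqref{eq:infsup} turns \eqref{eq:ns} into
an ordinary differential equation. It is posed on the fields in $V_h$ whose
divergence is orthogonal to the kernel of $s$ in $Q_h$. The initial value is
such a field by \eqref{eq:jh}, and the energy bound implied by \eqref{eq:emac}
gives existence on $[0,t_*]$.

\begin{theorem}\label{thm:ns}
Let $u\in L^\infty(0,t_*;W^{2,\infty})\cap H^1(0,t_*;H^2)$ and
$p\in L^2(0,t_*;H^2)$. Suppose that the mesh is $L$-regular with
$\kappa_1\le K$, and that $\nu\le h$ and $\gamma\simeq h$. Then
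\[
 \max_{0\le t\le t_*}\|u(t)-u_h(t)\|\le Ch^{3/2}.
\]
The constant depends only on $K$, $L$, $t_*$, the bounds on $\gamma/h$ and the
indicated norms of $u$ and $p$.
\end{theorem}

\begin{proof}
Let $w=j_hu$. Define $\eta$, $e$, $q$ and $E$ as before, with $\sigma=0$,
$\tau=\nu+\gamma$, and $P$ in place of $p$. The derivation of
\eqref{eq:identity} and the bounds following it give
\[
 \frac12\frac{d}{dt}\|e\|^2+E^2\le(\partial_t\eta,e)
 +Ch^{3/2}(\|u\|_2+\|P\|_2)E+(\Phi(u_h)-\Phi(u),\nabla e).
\]
Apply \eqref{eq:emac} to $e+\alpha w$ and compare the coefficients of
$\alpha^0$ and $\alpha^1$. As in \cite{OR}, this yields
\[
 (\Phi(w+e)-\Phi(w),\nabla e)=-(\Phi(e),\nabla w)
 \lesssim\|u\|_{2,\infty}\|e\|^2 .
\]
Since $\Phi$ is quadratic, $\Phi(w)-\Phi(u)=-\Phi'(\frac{u+w}2)\eta$. Hence
$(\Phi(w)-\Phi(u),\nabla e)$ is a sum of terms
$(\eta_i,\varphi\,\partial_ke_j)$ with
$\|\varphi\|_{1,\infty}\lesssim\|u\|_{2,\infty}$. As in \eqref{eq:convect},
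each of them is $\lesssim Kh^{3/2}\|u\|_{2,\infty}^2E$. Finally,
$\|\partial_t\eta\|\lesssim h^2\|\partial_tu\|_2$ and $e(0)=0$. The
inequalities of Young and Gronwall give $\|e(t)\|\le Ch^{3/2}$, and
\eqref{eq:jh} completes the proof.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}

Let $d=2$, with coordinates $(x,y)$. Let $\xi=(\xi_{ij})$ have period two in
both indices, with $\xi_{ij}\in\mathbb R^2$ and $|\xi_{ij}|<1/10$. The mesh
$\mathcal T_h(\xi)$ has the vertices $h((i,j)+\xi_{ij})$, except that at
boundary vertices the components of $\xi_{ij}$ normal to the adjacent sides are
dropped. These meshes are $2$-regular. They include the nonuniform rectangular
grids
\begin{equation}\label{eq:rect}
 \xi_{ij}=(0,\epsilon)\ \text{ for odd }j,\qquad
 \xi_{ij}=0\ \text{ for even }j,\qquad 0<\epsilon<1/10 .
\end{equation}

We use one test problem. Let $\sigma=1$, $a=(0,1)$ and $p=0$. Let
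$u=(\partial_y\psi,-\partial_x\psi)$, where $\psi\in C_c^\infty(\Omega)$ equals
$y^3/6$ on $\Omega_0=(\frac14,\frac34)^2$, and define $f$ by \eqref{eq:oseen}.
Thus $u=(y^2/2,0)$ on $\Omega_0$. In this section, constants may also depend on
$\xi$ and $\psi$.

\begin{theorem}\label{thm:lower}
Consider the test problem on $\mathcal T_h(\xi)$, with $\nu\le h^2$ and $h$
sufficiently small.
\begin{enumerate}
\item[(i)] For almost every $\xi$, we have $\kappa_2\lesssim1$, and the method
with $\tau=\nu+\gamma$ satisfies
\[
 \mathcal E\simeq\gamma^{1/2}h+\gamma^{-1/2}h^2
 \qquad\text{for }h^2\le\gamma\le1 .
\]
\item[(ii)] For almost every $\xi$, all $0\le\gamma\le h^2$ and all
$0<\tau\le2$,
\begin{equation}\label{eq:first}
 \|u-u_h\|+\|p-p_h\|\gtrsim h .
\end{equation}
\item[(iii)] On the rectangular grids \eqref{eq:rect}, the bound
\eqref{eq:first} holds for all $0\le\gamma\le1$ and all $0<\tau\le2$.
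\end{enumerate}
In cases (ii) and (iii), there is $c_0>0$, independent of $h$, such that
$\|u-u_h\|\simeq h$ whenever $\gamma+\tau\le c_0$.
\end{theorem}

\begin{proof}
\emph{Step 1: nondegeneracy.} Each $\mathcal D_B$ is one of finitely many
polynomials in $\xi$, which do not depend on $h$. Its edge determinants do not
vanish for the pattern \eqref{eq:pattern} with a small $\epsilon>0$. Each
factor $D$ is nonzero for a suitable index shift of that pattern. So none of
these polynomials vanishes identically, and Theorem~\ref{thm:det} gives
$\kappa_2\lesssim1$ for almost every $\xi$.

\emph{Step 2: an oscillating test function.} Let $z\in S_h$ have the nodal
values $(-1)^j$. For $\varphi\in C_c^\infty(\Omega_0)$, put
$z_\varphi=I_h(\varphi z)$. We claim that, with a constant depending on
$\varphi$,
\begin{equation}\label{eq:saw}
 |(\partial_kg,z_\varphi)|=|(g,\partial_kz_\varphi)|\lesssim\|g\|
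 \qquad\forall g\in S_h,\quad k=1,2 .
\end{equation}
Write $F_h=(X,Y)$ as a function of the grid coordinates $(\alpha,\beta)$. The
pullback $\hat z$ depends only on $\beta$, so
\[
 (\det\nabla F_h)\,\widehat{\nabla z}=\hat z'(\beta)\,(-Y_\alpha,X_\alpha).
\]
Let $\phi$ be the basis function of a vertex $x_{ij}$ whose support does not
touch $\partial\Omega$. On this support, $\hat\phi$, $X_\alpha$ and $Y_\alpha$
are even with respect to the line $\beta=jh$, by the periodicity of $\xi$. The
function $\hat z'$ is odd. Hence $(\partial_kz,\phi)=0$. The nodal values of
$z_\varphi-\varphi(x_{ij})z$ on the support are $O(h)$, and so
\[
 (\partial_kz_\varphi,\phi)
 =(\partial_k(z_\varphi-\varphi(x_{ij})z),\phi)=O(h^2).
\]
For small $h$, the other basis functions do not meet the support of
$z_\varphi$. Expanding $g$ in the nodal basis proves \eqref{eq:saw}.

\emph{Step 3: the consistency error.} Fix $\varphi$ with
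$\int_\Omega\varphi=1$, and let $\zeta$ be the first component of $u-I_hu$.
Since $I_h$ reproduces affine functions, $\zeta$ is $2h$-periodic in both
variables near the support of $\varphi$. Denote the mean of
$z\,\partial_y\zeta$ over a period by $h\Lambda(\xi)$; by scaling, $\Lambda$
does not depend on $h$. From $|\nabla\zeta|\lesssim h$ and
$z_\varphi=\varphi z+O(h)$ we get
\begin{equation}\label{eq:cons}
 (\partial_y\zeta,z_\varphi)=h\Lambda(\xi)+O(h^2).
\end{equation}
In grid coordinates, the integrand defining $\Lambda$ is
$\hat z\,(X_\alpha\hat\zeta_\beta-X_\beta\hat\zeta_\alpha)$. Thus $\Lambda$ is
a polynomial in $\xi$.

For the grids \eqref{eq:rect}, scaled to $h=1$, both $z$ and $\zeta$ depend
only on $y$. The integral of $\zeta$ over a mesh interval of length $l$ is
$-l^3/12$. Therefore
\[
 \Lambda=-\frac12\int_0^2z'\zeta\,dy
 =-\frac{(1+\epsilon)^2-(1-\epsilon)^2}{12}=-\frac\epsilon3 .
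\]
So $\Lambda(\xi)\ne0$ for these grids, and hence for almost every $\xi$.

\emph{Step 4: a common lower bound.} Let $\Lambda(\xi)\neq0$. Take
$v=(z_\varphi,0)$ in \eqref{eq:orth}, and put $w=u_h-I_hu$. Then
\begin{align*}
 (\partial_y\zeta,z_\varphi)={}&(\partial_yw_1,z_\varphi)-(u-u_h,v)
   -(p_h,\partial_xz_\varphi)\\
  &-\nu(\nabla(u-u_h),\nabla v)+\gamma(\Div u_h,\Div v).
\end{align*}
We have $\|w\|\lesssim\|u-u_h\|+h^2$ and $\|v\|+h\|\nabla v\|\lesssim1$. By an
inverse inequality,
\begin{equation}\label{eq:small}
 h^2\|\nabla(u-u_h)\|\,\|\nabla v\|\lesssim\|u-u_h\|+h^2 .
\end{equation}
Combining \eqref{eq:saw}--\eqref{eq:small}, we obtain, for small $h$,
\begin{equation}\label{eq:master}
 h\lesssim\|u-u_h\|+\|p_h\|+\gamma|(\Div u_h,\Div v)| .
\end{equation}

\emph{Step 5: the three cases.} In case (i), the upper bound is
\eqref{eq:energy}. From \eqref{eq:master} and \eqref{eq:pressure} we get
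$h\lesssim(1+\gamma^{1/2}h^{-1})\mathcal E$, and so
$\mathcal E\gtrsim\gamma^{-1/2}h^2$. Since $\|u-u_h\|\le\mathcal E\lesssim h$,
we have $\|\nabla u_h\|\gtrsim\|u_h\|\gtrsim1$. Lemma~\ref{lem:fluct} and
$\kappa_2\lesssim1$ then give
$\mathcal E\ge\gamma^{1/2}\|\Div u_h\|\gtrsim\gamma^{1/2}h$.

In case (ii), the last term of \eqref{eq:master} is bounded by
\eqref{eq:small}, and \eqref{eq:first} follows.

In case (iii), $\Div I_hu=0$ on the support of $v$, because there $I_hu$ is
horizontal and depends only on $y$. On a rectangular grid we also have
$\Div v=z_{\partial_x\varphi}+O(h)$ uniformly. By \eqref{eq:saw} and an inverse
inequality,
\[
 |(\Div u_h,\Div v)|=|(\Div w,\Div v)|
 \lesssim\|w\|+h\|\Div w\|\lesssim\|u-u_h\|+h^2 .
\]
So \eqref{eq:master} again implies \eqref{eq:first}.

Finally, \eqref{eq:energy} with $\sigma=1$ and $p=0$ gives
$\|u-u_h\|\le\mathcal E\lesssim h$ on every $L$-regular mesh. By
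\eqref{eq:pressure}, $\|p_h\|\lesssim\|u-u_h\|+(\nu+\gamma+\tau)^{1/2}h$. If
$h$ and $\gamma+\tau$ are small, the last term can be absorbed in
\eqref{eq:first}. This gives $\|u-u_h\|\gtrsim h$.
\end{proof}

\begin{remark}
Take $\nu\le h^2$, $\gamma=h$ and $\tau=\nu+\gamma$. On the grids
\eqref{eq:rect}, the $L^2$ velocity error of the test problem is exactly of
order $h$. Now move the free vertices at random by an arbitrarily small fixed
fraction of $h$, as described after Theorem~\ref{thm:rand}. By
Corollary~\ref{cor:32}, the same method for the same problem then has error
$O(h^{3/2})$ with probability $1-O(h^2)$.
\end{remark}

\begin{remark}
The effect is tied to a low polynomial degree. For planar $Q_k$ elements on
bilinearly mapped cells, the polynomial \eqref{eq:pull} belongs to $Q_k$. The
fields supported in $n\times n$ cells have $2(kn-1)^2$ degrees of freedom, and
zero divergence imposes at most $(k+1)^2n^2$ conditions on them. For $k\ge3$
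and a sufficiently large fixed $n$, there are therefore nonzero divergence-free
fields supported in $n\times n$ cells, however the mesh is distorted.
\end{remark}

\section{Conclusions}\label{sec:con}

On generically distorted structured meshes of the square or cube, the grad-div
term for $Q_1$ velocities controls the oscillations that convection
stabilizations are designed to damp. With a local projection pressure
stabilization and $\gamma\simeq h\ge\nu$, the two-term method of \cite{HO} then
attains the viscosity-robust order $3/2$ for smooth solutions. No term is added
to its velocity block. The planar examples show that this gain depends on both
the grad-div term and the distortion.

The results are asymptotic, and we have not tested them numerically. The
constant in Lemma~\ref{lem:block} comes from a compactness argument, and our
bounds deteriorate as the distortion tends to zero. They do not explain the
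computations in \cite{HO}, which use the pressure stabilization of \cite{DB}.
For that stabilization $s(I_hp,I_hp)^{1/2}$ is in general only of order $h$, so
\eqref{eq:pint} fails. Moreover, the GMRES bounds of \cite{HO} favor a large
$\gamma$, and we make no claim about iteration counts for $\gamma\simeq h$.
Unstructured meshes, $Q_2$ elements and linear elements on tetrahedra are left
open.

\end{document}
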